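\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\nav}[1]{\lVert #1\rVert_{\mathrm{av}}}
\newcommand{\nsp}[1]{\lVert #1\rVert_{\mathrm{sp}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\title{Pooled Triple Component Matrix Factorization:\\
Optimal Corruption Tolerance across Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of shared components of rank $r_1$, unique components of
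rank $r_2$, and sparse gross noise from $N$ related matrices. Shi, Fattahi, and
Al Kontar proved that recovery is possible when a fraction
$O(\theta/(\mu^4r^2))$ of each row and column is corrupted, given a solver for a
nonconvex subproblem. Here $r=r_1+r_2$, $\mu$ measures incoherence, and $\theta$
measures misalignment. Robust PCA on each source separately tolerates a fraction
$O(1/(\mu^2r))$. We show that pooling the sources goes past this limit, and we
determine how far. Let $\alpha$ bound the corrupted fraction in the rows and
columns of the concatenated data, and let $\beta\ge\alpha$ bound it in the rows of
a single source. For bounded condition number, an explicit algorithm converges
linearly from zero to all three components whenever
\[
\Gamma=\mu^2\bigl(\alpha r+\beta r_2+\min\{\beta r_1,\ \alpha r_2/\theta\}\bigr)
\]
is below a constant. Conversely, the model is not identifiable when
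$\Gamma\ge15$. Thus a source can lose a fraction of order $1/(\mu^2r_2)$ of a
row, however large the shared rank is. For $\beta=\alpha$, the threshold is
$\Theta(1/(\kappa^2\mu^2r))$, including the dependence on the condition number
$\kappa$.
\end{abstract}

\section{Introduction}

Low-rank models summarize high-dimensional data by a few features. When the data
come from several related sources, some features are common to all sources and
others belong to only one. Separating the two kinds is the purpose of JIVE
\citep{jive}, AJIVE \citep{ajive}, and personalized PCA \citep{perpca}. These
methods are based on least squares, so a few grossly wrong entries can ruin
their output.

\citet{tcmf} gave the first recovery guarantee in the presence of such entries.
Their algorithm, triple component matrix factorization (TCMF), converges
linearly when the noise is sparse enough in every row and column of every
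source. At that level of sparsity, however, each source could also be cleaned on
its own by robust PCA \citep{hsu,netrapalli}. The existing theory therefore shows
no gain in robustness from having many sources.

One would expect a gain. Suppose that a row records one sensor, and that this
sensor often fails at one site. The other sites still reveal how the sensor loads
on the shared features. Only its loadings on the few unique features have to be
learned from the damaged readings. This suggests the following question.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\centering
Question: How much corruption can be corrected when the sources are pooled, and
can an efficient algorithm correct that much?
\end{minipage}}
\end{center}

For bounded condition number, we answer both parts up to constant factors.

\section{Problem Statement}

We observe $M_1,\dots,M_N\in\R^{n_1\times n_2}$ of the form
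\begin{equation}\label{eq:model}
M_i=L_i+S_i+Z_i,\qquad L_i=G_i+K_i .
\end{equation}
The global part $G_i$ has rank $r_1\ge1$ and the local part $K_i$ has rank
$r_2\ge1$. All $G_i$ have the same column space, with orthonormal basis $H_g$.
The column space of $K_i$ has an orthonormal basis $H_{i,l}$ with
$H_g^TH_{i,l}=0$. We write $W_{i,g}$ and $W_{i,l}$ for orthonormal bases of the
row spaces of $G_i$ and $K_i$; these two spaces need not be orthogonal. The noise
$S_i$ is sparse, with arbitrary values, and $Z_i$ is an arbitrary dense
perturbation. The model of \citet{tcmf} has $Z_i=0$.

Throughout, each $L_i$ has rank $r=r_1+r_2$, its $r$ nonzero singular values lie
in $[\smin,\smax]$, and $\kappa=\smax/\smin$. The rank condition is also used in
the proofs of \citet{tcmf}; \citet{yangma} call it faithfulness.

\subsection{Challenges}

\underline{\textit{Challenge 1: A single source may be undecodable.}}
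Once a fraction $3/(\mu^2r_1)$ of a row can be corrupted, $M_i$ no longer
determines $L_i$ (Theorem~\ref{thm:lower}). We cannot first clean the sources and
then compare their subspaces. Our algorithm shares information in every epoch,
and its analysis does not assume that the current subspace estimates are
accurate.

\medskip\noindent
\underline{\textit{Challenge 2: The shared subspace is ill-conditioned.}}
A perturbation of the data can move the estimated shared subspace by
$\theta^{-1/2}$ times its relative size. If this factor entered every error term,
all tolerances would shrink by a factor $\theta$. We construct a linear filter in
which it enters just one term, and we show that this term is unavoidable.

\subsection{Summary of Contributions}

\textbf{Recovery beyond the single-source limit.} Theorem~\ref{thm:main} gives
linear convergence to all three components when $\kappa^2\Gamma$ is small. The
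tolerated corruption in a row of one source can exceed that of any single-source
method by a factor of order $r/r_2$; see Table~\ref{tab:compare}.

\medskip\noindent
\textbf{Matching impossibility result.} Theorem~\ref{thm:lower} shows that each
term of $\Gamma$ is necessary. This gives a lower bound in $\mu$, $\theta$, and
$\alpha$, which \citet{tcmf} asked for in their conclusion.

\medskip\noindent
\textbf{No nonconvex subroutine.} TCMF needs a near-global solution of a
nonconvex problem in each epoch. Our algorithm uses sorting, singular value
decompositions, and matrix products. It does not need to know $\theta$, $\smin$,
or $\smax$, and it is stable under dense noise.

\begin{table}[h]
\centering
\caption{Tolerated corruption for bounded $\kappa$ and $\alpha\le\beta$, up to
constants. Outside the union of the last two regions, again up to constants, no
method succeeds.}
\label{tab:compare}
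\smallskip
\begin{tabular}{lcc}
\toprule
 & $\alpha$ (concatenated data) & $\beta$ (row of one source)\\
\midrule
TCMF \citep{tcmf} & $\theta/(\mu^4r^2)$ & $\theta/(\mu^4r^2)$\\
Robust PCA per source, then AJIVE & $1/(\mu^2r)$ & $1/(\mu^2r)$\\
Theorem~\ref{thm:main}, first region & $1/(\mu^2r)$ & $1/(\mu^2r)$\\
Theorem~\ref{thm:main}, second region & $1/(\mu^2(r_1+r_2/\theta))$ & $1/(\mu^2r_2)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:ident}
states the conditions. Section~\ref{sec:alg} describes the algorithm.
Section~\ref{sec:conv} presents the theorems and outlines the argument. Complete
proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Robust PCA.} Exact separation of a low-rank matrix from a sparse one goes
back to \citet{chandra} and \citet{candes}. For adversarial supports, a corrupted
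fraction of order $1/(\mu^2r)$ per row and column is handled by convex
programming \citep{hsu} and by alternating projections \citep{netrapalli}. This
order is optimal for one matrix. We borrow two devices from this literature.
Selecting outliers under row and column budgets, and bounding the Frobenius error
on sparse supports, follows \citet{yi}. Shortening rows to enforce incoherence
appears in \citet{chenwainwright}, \citet{yi}, and \citet{cai}.

\medskip\noindent
\textbf{Joint and individual feature extraction.} Our estimate of the shared
subspace is the AJIVE estimate of \citet{ajive}. Its statistical error under
dense random noise is analyzed by \citet{yangma}, and \citet{song} develop a
bias-corrected estimator with minimax guarantees. Those results concern
estimation rates, whereas ours concern exact correction of adversarial entries.
The misalignment parameter is due to \citet{perpca}.

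\medskip\noindent
\textbf{Robust shared and unique feature extraction.} \citet{rjive} and
\citet{rajive} propose robust versions of JIVE without recovery guarantees. The
closest work is \citet{tcmf}, from which we take the model, the incoherence and
misalignment conditions, and the alternation between a sparse step and a low-rank
step. \citet{ong} study a convex decomposition into blockwise low-rank matrices
at several scales. Their exact recovery condition forces the tangent spaces of
different scales to intersect trivially. This fails in \eqref{eq:model}, where a
matrix $H_gXW_{i,l}^T$ placed in source $i$ is tangent to both the global and
the local part.

\section{Identifiability Conditions}\label{sec:ident}

\subsection{Sparsity}

Index the entry in row $k$ and column $j$ of source $i$ by $(i,k,j)$. Each entry
lies on three \emph{lines}: its column $(i,\cdot,j)$, its source row
$(i,k,\cdot)$, and its pooled row $(\cdot,k,\cdot)$.

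\begin{definition}[$(\alpha,\beta)$-sparsity]
A set of entries is \emph{admissible} if it has at most $\alpha n_1$ entries in
each column, at most $\alpha Nn_2$ in each pooled row, and at most $\beta n_2$ in
each source row. A family $\{S_i\}$ is $(\alpha,\beta)$-sparse if its support is
admissible.
\end{definition}

For $\beta=\alpha$ this is exactly the sparsity condition of \citet{tcmf}. For
$\beta>\alpha$ it is weaker. Every source may then have heavily damaged rows,
provided that no row is heavily damaged in too many sources.

\subsection{Incoherence}

\begin{definition}[$\mu$-incoherence]
A matrix $U\in\R^{n\times d}$ with orthonormal columns is $\mu$-incoherent if
each of its rows has Euclidean norm at most $\mu\sqrt{d/n}$.
\end{definition}

This is a bound on the diagonal of $UU^T$, so it does not depend on the choice of
basis.

\subsection{Misalignment}

Define the projectors $P_g=H_gH_g^T$, $P_{i,l}=H_{i,l}H_{i,l}^T$, and
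$P_i=P_g+P_{i,l}$, and put $\bar P=\frac1N\sum_iP_i$. Thus $P_i$ projects onto
the column space of $L_i$.

\begin{definition}[$\theta$-misalignment]
For $\theta\in(0,1)$, the local subspaces are $\theta$-misaligned if
$\lambda_{\max}\bigl(\frac1N\sum_iP_{i,l}\bigr)\le1-\theta$.
\end{definition}

Since $P_{i,l}P_g=0$, misalignment gives
\begin{equation}\label{eq:gap}
I-\bar P\succeq\theta\,(I-P_g).
\end{equation}

\section{Algorithm}\label{sec:alg}

For a family $R=\{R_i\}$ and a set $\Omega$ of entries, let $R_\Omega$ agree with
$R$ on $\Omega$ and vanish elsewhere.

\subsection{Greedy Trimming}

Given a residual $R$, scan all entries in nonincreasing order of absolute value,
breaking ties arbitrarily. Start from the empty set, and accept an entry whenever
the accepted set remains admissible. Call the final set
$\operatorname{Greedy}(R)$. No threshold has to be chosen.

\subsection{Pooled Filtering}

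Let $\clip_c(X)$ be the matrix obtained by rescaling to norm $c$ every row of $X$
whose norm exceeds $c$. Put
\[
a=\mu\sqrt{r/n_1},\qquad b=\mu\sqrt{r_2/n_1}.
\]
Given matrices $\{Y_i\}$, let $\hat P_i$ project onto $r$ leading left singular
vectors of $Y_i$. Put $\hat P=\frac1N\sum_i\hat P_i$, and let $\hat P_g$ project
onto $r_1$ leading eigenvectors of $\hat P$. Ties are again broken arbitrarily,
so these projectors have ranks exactly $r$ and $r_1$. Define
\begin{equation}\label{eq:ABD}
A=\clip_a(\hat P),\qquad D_i=\clip_{2b}(\hat P_i-\hat P),\qquad
B=\clip_a(\hat P_g),
\end{equation}
and
\begin{equation}\label{eq:filter}
\operatorname{Filter}(Y)_i=Y_i-(I-A-D_i)(I-B)Y_i .
\end{equation}
The matrices $A$ and $B$ are common to all sources. The only source-specific
matrix is $D_i$, and it is clipped at a level set by the local rank.
Algorithm~\ref{alg:main} alternates the two steps.

\begin{algorithm}[h]
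\caption{Pooled trimming and filtering}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input $\{M_i\}$ and $r_1,r_2,\mu,\alpha,\beta$. Set $\hat L^0=0$.
\FOR{epoch $t=1,2,\dots$}
\STATE $R=M-\hat L^{t-1}$,\quad $\hat\Omega=\operatorname{Greedy}(R)$,\quad
$\hat S^t=R_{\hat\Omega}$,\quad $Y^t=M-\hat S^t$.
\STATE $\hat L^t=\operatorname{Filter}(Y^t)$. Keep the projector $\hat P_g$
computed in this step.
\STATE Report $\hat S^t_i$, $\hat G^t_i=\hat P_gY^t_i$, and the rank-$r_2$
truncated SVD $\hat K^t_i$ of $(I-\hat P_g)Y^t_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An epoch needs one sort of the entries and $O(Nn_1^2n_2+n_1^3)$ further
operations, counting an SVD at its usual dense cost. For $n_1\le n_2$, the latter
is the cost of one dense SVD per source. The reported components satisfy the
model constraints: the $\hat G_i^t$ lie in a common $r_1$-dimensional column
space, and the $\hat K_i^t$ are orthogonal to it.

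\section{Convergence Analysis}\label{sec:conv}

For a family $X=\{X_i\}$, define
\[
\nav{X}=\Bigl(\frac1N\sum_{i=1}^N\nF{X_i}^2\Bigr)^{1/2},\qquad
\nsp{X}=\max_{\Omega\text{ admissible}}\nav{X_\Omega}.
\]
An index $i$ inside either symbol runs over all sources. Recall that
\begin{equation}\label{eq:Gamma}
\Gamma=\mu^2\Bigl(\alpha r+\beta r_2+
\min\Bigl\{\beta r_1,\frac{\alpha r_2}{\theta}\Bigr\}\Bigr).
\end{equation}

\begin{theorem}[Convergence of Algorithm~\ref{alg:main}]\label{thm:main}
In model \eqref{eq:model}, let $\epsilon=\nav{Z}$ and assume the following.
\begin{itemize}
\item \textbf{(Incoherence)} $H_g$ and all $H_{i,l},W_{i,g},W_{i,l}$ are
$\mu$-incoherent.
\item \textbf{(Misalignment)} The local subspaces are $\theta$-misaligned.
\item \textbf{(Sparsity)} $\{S_i\}$ is $(\alpha,\beta)$-sparse, and
$\rho:=160\,\kappa\sqrt{\Gamma}<1$.
\end{itemize}
Put $\eta_t=\rho^t\sqrt r\,\smax+3\epsilon/(1-\rho)$. Then for every $t\ge1$,
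\[
\nav{\hat G^t-G}\le\frac{9\kappa}{\sqrt\theta}\,\eta_t,\qquad
\nav{\hat K^t-K}\le\frac{18\kappa}{\sqrt\theta}\,\eta_t,\qquad
\nav{\hat S^t-S}\le\eta_t .
\]
The same bounds, multiplied by $\sqrt N$, hold for the largest entrywise error in
every source. In particular, if $Z=0$, all three components converge linearly to
the truth.
\end{theorem}

The next theorem shows that $\Gamma$ is the right quantity. Let $\mathcal L$ be
the class of families $\{L_i\}$ as in \eqref{eq:model} that satisfy the
incoherence and misalignment conditions and have condition number at most
$\kappa$.

\begin{theorem}[Limits of identifiability]\label{thm:lower}
Let $N\ge2$, $\mu\ge5$, $\theta\le1/4$, $\kappa\ge2$,
$0<\alpha\le\beta\le N\alpha$, and $\min\{n_1,n_2\}\ge\max\{\mu^2r,2/\alpha\}$.
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\alpha\kappa^2\mu^2r\ge16$;
\item[(b)] $\beta\mu^2r_2\ge3$;
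\item[(c)] $\beta\mu^2r_1\ge3$ and $\alpha\mu^2r_2\ge8\theta$.
\end{enumerate}
Then there are $L\ne L'$ in $\mathcal L$ and $(\alpha,\beta)$-sparse $S,S'$ with
$L+S=L'+S'$. In particular, this happens whenever $\Gamma\ge15$.

If only $\beta\mu^2r_1\ge3$ is assumed in place of (a)--(c), there are
$L,L'\in\mathcal L$ and $(\alpha,\beta)$-sparse $S,S'$ with $L_1\ne L_1'$ and
$L_1+S_1=L_1'+S_1'$. Hence $M_1$ alone does not determine $L_1$.
\end{theorem}

The restriction $\beta\le N\alpha$ loses nothing, because a source row is part of
a pooled row. For bounded $\kappa$, the two theorems match up to a constant factor
in $\Gamma$.

To see the gain from pooling, fix $\mu$, $\theta$, and $\kappa$, and let $c$ be
a small constant. Take $\alpha=c/r$, $\beta=c/r_2$, and $N\ge r/r_2$.
Theorem~\ref{thm:main} applies for all ranks. Once $r_1/r_2$ is large, the last
part of Theorem~\ref{thm:lower} rules out every method that cleans the sources
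separately, whatever its running time. The theorems also locate the role of
misalignment. It does not affect the threshold while
$\beta\lesssim1/(\mu^2r)$. Beyond that level, recovery needs
$\theta\gtrsim\alpha\mu^2r_2$, and no more misalignment than that.

For $\beta=\alpha$ we have $\Gamma\le2\alpha\mu^2r$. This settles the setting of
\citet{tcmf} in all parameters.

\begin{corollary}\label{cor:equal}
Let $\beta=\alpha$ and $Z=0$. Under incoherence and misalignment,
Algorithm~\ref{alg:main} converges to the truth if
$\alpha<1/(51200\,\kappa^2\mu^2r)$, with rate $\rho=O(\kappa\mu\sqrt{\alpha r})$.
In the parameter range of Theorem~\ref{thm:lower}, recovery is impossible if
$\alpha\ge16/(\kappa^2\mu^2r)$.
\end{corollary}

In comparison, \citet{tcmf} require $\alpha=O(\theta/(\kappa^{20}\mu^4r^2))$,
according to the remark after their formal theorem. The sufficiency of the order
$1/(\kappa^2\mu^2r)$ also follows from single-source robust PCA, because the row
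space of $L_i$ is $\kappa\mu$-incoherent. We do not claim that order as new. What
is new is the region $\beta\gg1/(\mu^2r)$ and the lower bounds that depend on
$\theta$ and $\kappa$. The factor $\kappa^2$ is necessary because $W_{i,g}$ and
$W_{i,l}$ are only assumed incoherent separately. If their joint span is
$\mu$-incoherent, single-source robust PCA avoids this factor for $\beta=\alpha$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

We track $E^t=Y^t-L$, the error left in the trimmed data.

\paragraph{Step 1: Trimming sees only a sparse part of the error.}
A counting argument compares the outliers that are missed with the clean entries
that are removed.

\begin{lemma}\label{lem:trim}
Let $S$ be $(\alpha,\beta)$-sparse. For any family $\hat L$, put $R=M-\hat L$ and
$Y=M-R_{\operatorname{Greedy}(R)}$. Then
$\nav{Y-L}\le3.2\,\nsp{\hat L-L}+2\epsilon$.
\end{lemma}

\paragraph{Step 2: Filtering spreads the error.}
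The key lemma holds for every input, with no assumption that $Y-L$ is small or
sparse.

\begin{lemma}\label{lem:filter}
Under incoherence and misalignment, every family $Y$ satisfies
\[
\nsp{\operatorname{Filter}(Y)-L}\le50\,\kappa\sqrt\Gamma\,\nav{Y-L}.
\]
\end{lemma}

The difficult part is the error made on $G_i$. A direct bound would involve
$\beta r_1$. We instead write this error as $-X_0G_i+D_iXG_i$, where $X_0$ and
$X$ do not depend on $i$. The first term is controlled by the budget for pooled
rows, and the bound on $X_0$ is free of $\theta$. The bound on $X$ contains
$\theta^{-1/2}$, but $X$ is multiplied by $D_i$, whose rows are short. This
produces the term $\alpha r_2/\theta$.

\paragraph{Step 3: Contraction and separation.}
The two lemmas give $\nav{E^{t+1}}\le\rho\nav{E^t}+2\epsilon$. The gap
\eqref{eq:gap} then converts the bound on $E^t$ into separate bounds for the
global and local parts.

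\section{Conclusion}

For bounded condition number, the single quantity $\Gamma$ decides, up to
constants, whether shared, unique, and sparse components can be separated, and an
explicit iteration attains this limit. Three points remain open. For
$\beta>\alpha$, our upper and lower bounds can differ by a factor $\kappa^2$. Our
entrywise bounds are deduced from Frobenius bounds, so their prefactors do not
decay with the dimensions; in the noiseless case this costs an additive
$O(\log(Nn_1n_2))$ epochs for $\rho\le1/2$. Finally, the filter uses dense
$n_1\times n_1$ matrices, and a version with nearly linear cost per epoch would
be useful. We have not optimized the numerical constants.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

We first record consequences of incoherence. The rows of $P_i$ have norm at most
$a$, and those of $P_{i,l}$ have norm at most $b$. Since
$P_i-\bar P=P_{i,l}-\frac1N\sum_jP_{j,l}$,
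\begin{equation}\label{eq:rows}
\text{rows of $\bar P$ have norm $\le a$},\qquad
\text{rows of $P_i-\bar P$ have norm $\le2b$}.
\end{equation}
The matrices $G_i=P_gL_i$ and $K_i=(I-P_g)L_i$ have operator norm at most
$\smax$. Using $G_i=G_iW_{i,g}W_{i,g}^T$ and $K_i=K_iW_{i,l}W_{i,l}^T$, we get,
for every standard basis vector $e_j$,
\begin{equation}\label{eq:cols}
\lVert G_ie_j\rVert\le\smax\,\mu\sqrt{r_1/n_2},\qquad
\lVert K_ie_j\rVert\le\smax\,\mu\sqrt{r_2/n_2}.
\end{equation}
We also use the two elementary lemmas of Appendix~\ref{app:aux}, and the
convexity bound $\nF{\frac1N\sum_iX_i}\le\nav{X_i}$.

\subsection{Proof of Lemma~\ref{lem:trim}}

Let $\Omega$ be the support of $S$, let $\hat\Omega=\operatorname{Greedy}(R)$,
and put $\Delta=\hat L-L$. Both sets are admissible. We use the usual charging
argument for greedy selection \citep[cf.][]{korte}.

An entry of $\Omega\setminus\hat\Omega$ was rejected because a line through it
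was already full. Assign the entry to one such line. Consider a line $\ell$ to
which some entry is assigned. A full line accepts nothing further, so all of
$\hat\Omega\cap\ell$ was scanned before every entry assigned to $\ell$. Fullness
also gives $|\hat\Omega\cap\ell|\ge|\Omega\cap\ell|$, and hence
\[
|(\hat\Omega\setminus\Omega)\cap\ell|\ge|(\Omega\setminus\hat\Omega)\cap\ell|.
\]
The sum of squares of $R$ over the entries assigned to $\ell$ is therefore at
most its sum of squares over $(\hat\Omega\setminus\Omega)\cap\ell$. Each entry
lies on three lines, and $R=Z-\Delta$ outside $\Omega$. Thus
\[
\nav{R_{\Omega\setminus\hat\Omega}}
\le\sqrt3\,\nav{R_{\hat\Omega\setminus\Omega}}
\le\sqrt3\,\bigl(\nsp{\Delta}+\nav{Z_{\hat\Omega\setminus\Omega}}\bigr).
\]
Let $\Omega_0$ be the complement of $\Omega\cup\hat\Omega$. Since
$M-L=R+\Delta$, we have
\[
Y-L=\Delta_{\Omega\cup\hat\Omega}+R_{\Omega\setminus\hat\Omega}+Z_{\Omega_0}.
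\]
The first term has norm at most $\sqrt2\,\nsp{\Delta}$. Consequently
\[
\nav{Y-L}\le(\sqrt2+\sqrt3)\nsp{\Delta}
+\sqrt3\,\nav{Z_{\hat\Omega\setminus\Omega}}+\nav{Z_{\Omega_0}}
\le3.2\,\nsp{\Delta}+2\epsilon .
\]
The last step uses Cauchy--Schwarz and the disjointness of
$\hat\Omega\setminus\Omega$ and $\Omega_0$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}

Fix any family $Y$. Put $E=Y-L$ and $\delta=\nav{\hat P_i-P_i}$.

\begin{lemma}[Subspace errors]\label{lem:sub}
We have
\[
\delta\le\frac{2\sqrt2\,\nav{E}}{\smin},\qquad
\nav{(I-P_i)\hat P_g}\le2\delta,\qquad
\nF{(I-\hat P_g)P_g}=\frac{\nF{\hat P_g-P_g}}{\sqrt2}\le\frac{2\delta}{\sqrt\theta}.
\]
\end{lemma}

\begin{proof}
For orthogonal projectors $Q,Q'$ of equal rank, expanding traces gives
$\nF{(I-Q)Q'}=\nF{(I-Q')Q}=\nF{Q-Q'}/\sqrt2$.

Since $L_i$ has rank $r$, optimality of the truncated SVD gives
$\nF{(I-\hat P_i)Y_i}\le\nF{E_i}$. Together with $L_iL_i^T\succeq\smin^2P_i$,
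this yields
\[
\smin\nF{(I-\hat P_i)P_i}\le\nF{(I-\hat P_i)L_i}\le2\nF{E_i},
\]
which proves the first bound.

Among projectors $Q$ of rank $r_1$, the quantity
$\nav{(I-\hat P_i)Q}^2=r_1-\operatorname{tr}(\hat PQ)$ is minimized by
$\hat P_g$. Also $(I-\hat P_i)P_g=(P_i-\hat P_i)P_g$. Therefore
\[
\nav{(I-P_i)\hat P_g}\le\nav{(I-\hat P_i)\hat P_g}+\delta
\le\nav{(I-\hat P_i)P_g}+\delta\le2\delta .
\]
Finally, \eqref{eq:gap} gives
\[
\theta\nF{(I-P_g)\hat P_g}^2
\le\operatorname{tr}\bigl(\hat P_g(I-\bar P)\hat P_g\bigr)
=\nav{(I-P_i)\hat P_g}^2\le4\delta^2.\qedhere
\]
\end{proof}

With $A,B,D_i$ from \eqref{eq:ABD}, define
\[
A_i=A+D_i,\qquad T_i=(I-A_i)(I-B),\qquad X=(I-B)P_g,\qquad X_0=(I-A)X .
\]
Then $\operatorname{Filter}(Y)_i=(I-T_i)Y_i$ and
\begin{equation}\label{eq:TPg}
T_iP_g=X_0-D_iX .
\end{equation}

\begin{lemma}[Properties of the filter]\label{lem:prop}
Every row of $I-T_i$ has norm at most $7a$, and
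\[
\nav{T_iP_i}\le7\delta,\qquad \nF{X_0}\le6\delta,\qquad
\nav{D_iX}\le13\delta,\qquad \nF{X}\le\frac{4\delta}{\sqrt\theta}.
\]
\end{lemma}

\begin{proof}
The matrix $B$ is the product of a diagonal matrix with entries in $[0,1]$ and a
projector. So $I-B$ and $X$ have operator norm at most $2$. The rows of
$I-T_i=B+A_i(I-B)$ therefore have norm at most $a+2(a+2b)\le7a$.

\emph{Clipping $\hat P_g$.} By \eqref{eq:rows}, the rows of $\bar P\hat P_g$ have
norm at most $a$. We compare with this matrix, rather than with $P_g$, to avoid a
factor $\theta^{-1/2}$. Lemmas~\ref{lem:clip} and~\ref{lem:sub} give
\begin{equation}\label{eq:B1}
\nF{B-\hat P_g}\le\nF{(I-\bar P)\hat P_g}\le\nav{(I-P_i)\hat P_g}\le2\delta .
\end{equation}
It follows that
\begin{equation}\label{eq:B2}
\nF{(I-\bar P)B}\le\nav{(I-P_i)B}\le4\delta .
\end{equation}

\emph{Clipping $\hat P$ and $\hat P_i-\hat P$.} Put
$\delta_0=\nF{\hat P-\bar P}\le\delta$. By \eqref{eq:rows} and
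Lemma~\ref{lem:clip}, we have $\nF{A-\bar P}\le\delta_0$ and
\[
\nav{D_i-(P_i-\bar P)}\le\nav{(\hat P_i-P_i)-(\hat P-\bar P)}
=\sqrt{\delta^2-\delta_0^2}.
\]
The equality holds because $\hat P-\bar P$ is the mean of the $\hat P_i-P_i$.
Adding the two bounds gives $\nav{A_i-P_i}\le\sqrt2\,\delta$.

\emph{The four estimates.} Since $(I-P_i)P_i=0$ and $(I-\bar P)P_g=0$,
\begin{align*}
T_iP_i&=(P_i-A_i)(I-B)P_i-(I-P_i)BP_i,\\
X_0&=(\bar P-A)X-(I-\bar P)BP_g .
\end{align*}
With \eqref{eq:B2}, these give
$\nav{T_iP_i}\le2\sqrt2\,\delta+4\delta\le7\delta$ and
$\nF{X_0}\le2\delta+4\delta$. Since $T_iP_g=T_iP_iP_g$, equation \eqref{eq:TPg}
gives $\nav{D_iX}\le6\delta+7\delta$. Finally, Lemma~\ref{lem:sub} and
\eqref{eq:B1} give
$\nF{X}\le\nF{(I-\hat P_g)P_g}+\nF{B-\hat P_g}\le4\delta/\sqrt\theta$.
\end{proof}

We now prove Lemma~\ref{lem:filter}. Using $K_i=P_iK_i$, $G_i=P_gG_i$, and
\eqref{eq:TPg}, we write
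\[
\operatorname{Filter}(Y)_i-L_i=(I-T_i)E_i-(T_iP_i)K_i-X_0G_i+D_iXG_i .
\]
Apply parts (i), (ii), and (iii) of Lemma~\ref{lem:prod}, respectively, to the
first three terms. By Lemma~\ref{lem:prop} and \eqref{eq:cols},
\begin{align*}
\nsp{(I-T_i)E_i}&\le7\mu\sqrt{\alpha r}\,\nav{E},\\
\nsp{(T_iP_i)K_i}&\le7\mu\sqrt{\beta r_2}\,\smax\delta,\\
\nsp{X_0G_i}&\le6\mu\sqrt{\alpha r_1}\,\smax\delta .
\end{align*}
The last term can be bounded in two ways. Part (i) applies to $D_i(XG_i)$,
because the rows of $D_i$ have norm at most $2b$. Part (ii) applies to
$(D_iX)G_i$. Hence
\[
\nsp{D_iXG_i}\le
\min\Bigl\{8\mu\sqrt{\alpha r_2/\theta},\ 13\mu\sqrt{\beta r_1}\Bigr\}\,\smax\delta .
\]
By Lemma~\ref{lem:sub}, $\smax\delta\le2\sqrt2\,\kappa\nav{E}$. The sum of the
four bounds is therefore at most
\[
\kappa\mu\Bigl(24\sqrt{\alpha r}+20\sqrt{\beta r_2}
+37\sqrt{\min\{\beta r_1,\alpha r_2/\theta\}}\Bigr)\nav{E}.
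\]
Since $24^2+20^2+37^2<50^2$, Cauchy--Schwarz finishes the proof. \qed

\subsection{Completing the Proof}

Let $E^t=Y^t-L$. Lemma~\ref{lem:prod}(i), applied to $L_i=P_iL_i$, gives
\[
\nsp{\hat L^0-L}\le\mu\sqrt{\alpha r}\,\nav{L}\le\sqrt{\Gamma}\sqrt r\,\smax .
\]
So $\nav{E^1}\le\rho\sqrt r\,\smax+2\epsilon$ by Lemma~\ref{lem:trim}.
Lemmas~\ref{lem:trim} and~\ref{lem:filter} give
$\nav{E^{t+1}}\le\rho\nav{E^t}+2\epsilon$ for $t\ge1$. By induction,
\[
\nav{E^t}\le\rho^t\sqrt r\,\smax+\frac{2\epsilon}{1-\rho}\le\eta_t-\epsilon .
\]
Since $\hat S^t-S=Z-E^t$, the bound for the sparse part follows.

For the other two parts, we have
\begin{align*}
\hat G_i^t-G_i&=\hat P_gE_i^t+(\hat P_g-P_g)L_i,\\
(I-\hat P_g)Y_i^t-K_i&=(I-\hat P_g)E_i^t-(\hat P_g-P_g)L_i .
\end{align*}
Lemma~\ref{lem:sub} gives $\nF{\hat P_g-P_g}\le8\nav{E^t}/(\smin\sqrt\theta)$.
Both families thus have $\nav{\cdot}$ norm at most
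$(1+8\kappa/\sqrt\theta)\nav{E^t}\le9\kappa\eta_t/\sqrt\theta$. Since $K_i$ has
rank $r_2$, the matrix $\hat K_i^t$ is at least as close to $(I-\hat P_g)Y_i^t$
as $K_i$ is. The triangle inequality then gives the bound for $\hat K^t$.
Finally, every entry of a family is at most $\sqrt N$ times its $\nav{\cdot}$
norm in absolute value. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In cases (a)--(c) we construct $L\ne L'$ in $\mathcal L$ whose difference has
admissible support. Then $S=L'-L$ and $S'=0$ prove the claim. Call
$L\in\mathcal L$ \emph{strict} if its incoherence, misalignment, and condition
number bounds all hold with strict inequality.

\begin{lemma}\label{lem:open}
Let $L_i=UV_i^T+U_iW_i^T$ be strict, where $U$ has $r_1$ columns, $U_i$ has $r_2$
columns, $[U,U_i]$ is orthonormal, and the two summands are $G_i$ and $K_i$.
Every sufficiently small perturbation of the factors $U,V_i,U_i,W_i$ gives a
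family in $\mathcal L$. The perturbed factors need not be orthogonal.
\end{lemma}

\begin{proof}
Mark perturbed objects by primes, and let $Q$ project onto the column space of
$U'$. Set $G_i'=QL_i'$ and $K_i'=(I-Q)L_i'=(I-Q)U_i'W_i'^T$. Their column spaces
are orthogonal, and their ranks are at most $r_1$ and $r_2$. As the perturbation
vanishes, they tend to $G_i$ and $K_i$. So for small perturbations
$G_i',K_i',L_i'$ have ranks exactly $r_1,r_2,r$, and all $G_i'$ have the column
space of $U'$. Singular values are continuous. The projectors onto row and column
spaces are continuous on matrices of a fixed rank. Hence all the strict
inequalities persist.
\end{proof}

\paragraph{A base family.}
A \emph{block vector of size $s$} is the indicator of $s$ coordinates divided by
$\sqrt s$. For $n\in\{n_1,n_2\}$ and $d\in\{r_1,r_2\}$, put
$s(n,d)=\lceil2n/(\mu^2d)\rceil$. Since $n\ge\mu^2r$, we have
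$s(n,d)\le3n/(\mu^2d)$. A block vector of this size has squared entries at most
$\mu^2d/(2n)$.

In $\R^{n_1}$, choose block vectors with disjoint supports: $g_m$ of size
$s(n_1,r_1)$ for $m\le r_1$, and $u_m^0,u_m^1$ of size $s(n_1,r_2)$ for
$m\le r_2$. They occupy at most $9n_1/\mu^2$ coordinates. In $\R^{n_2}$, likewise
choose $v_m$ of size $s(n_2,r_1)$ for $m\le r_1$, and $w_m$ of size $s(n_2,r_2)$
for $m\le r_2$. They occupy at most $6n_2/\mu^2$ coordinates. Set
\begin{equation}\label{eq:base}
G_i=g_1v^T+\sum_{m=2}^{r_1}g_mv_m^T,\qquad
K_i=h_iw^T+\sum_{m=2}^{r_2}u_m^{\,i\bmod2}\,w_m^T .
\end{equation}
Unless stated otherwise, $v=v_1$, $w=w_1$, and $h_i=u_1^{\,i\bmod2}$. With these
choices all nonzero singular values equal $1$, and
\[
\lambda_{\max}\Bigl(\frac1N\sum_iP_{i,l}\Bigr)=\frac{\lceil N/2\rceil}{N}
\le\frac23<1-\theta .
\]
So the family is strict. Below, $\xi\ne0$ is small enough for
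Lemma~\ref{lem:open} to apply.

\paragraph{Case (a).}
Choose $\phi\in(0,\pi/2]$ with $\sin\phi=2/\kappa$. Let $z\in\R^{n_2}$ be a block
vector on unused coordinates, of size
\[
s=\lfloor8n_2/(\kappa^2\mu^2r)\rfloor+1 .
\]
There is room for it, since $s\le3n_2/\mu^2$. By (a) and $\alpha n_2\ge2$, we
have $s\le\alpha n_2$. If $r_1\ge r_2$, take $w=w_1$ and
$v=w_1\cos\phi+z\sin\phi$. Otherwise take $v=v_1$ and $w=v_1\cos\phi+z\sin\phi$.

The modified vector belongs to the part of larger rank. Its squared entries on
the support of $z$ equal
\[
\frac{\sin^2\phi}{s}<\frac{\mu^2r}{2n_2}\le\frac{\mu^2\max\{r_1,r_2\}}{n_2},
\]
and its other squared entries are at most $\mu^2\min\{r_1,r_2\}/(2n_2)$. So
incoherence is strict. The nonzero singular values of $L_i$ belong to
$\{1,\sqrt{1\pm\cos\phi}\}$. The condition number is therefore
$(1+\cos\phi)/\sin\phi<\kappa$. Misalignment is unchanged, so the family is
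strict.

Write $z=c_1v+c_2w$. Replace $g_1$ by $g_1+\xi c_1e_1$, and every $h_i$ by
$h_i+\xi c_2e_1$. Then $L_i'-L_i=\xi e_1z^T$ for all $i$. This difference has at
most one entry per column, $s\le\beta n_2$ entries per source row, and
$Ns\le\alpha Nn_2$ entries per pooled row. Its support is admissible.

\paragraph{Case (b).}
In the base family, replace $h_1$ by $h_1+\xi e_1$, in source $1$ only. The
difference is $\xi e_1w^T$ in that source and zero elsewhere. It occupies
$s(n_2,r_2)\le\beta n_2\le\alpha Nn_2$ entries of a single source row, so its
support is admissible.

\paragraph{Case (c).}
We hide the misalignment of one local direction in a few rows, which vary with
the source. Put
\[
\tau=4\theta\le1,\qquad s=\lfloor\tau n_1/(\mu^2r_2)\rfloor+1,\qquad
J=\lceil6/(\alpha\mu^2r_1)\rceil+1\ge2 .
\]
By (c) and $\alpha n_1\ge2$, we have $s\le\alpha n_1$. Also $s\le2n_1/\mu^2$.
Hence
\[
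Js\le\frac{6}{\alpha\mu^2r_1}\,\alpha n_1+2s\le\frac{10n_1}{\mu^2}.
\]
Since $\mu^2\ge19$, there are block vectors $d_0,\dots,d_{J-1}\in\R^{n_1}$ of size
$s$ on disjoint unused coordinates. In \eqref{eq:base}, take
\[
h_i=\sqrt{1-\tau}\,u_1^0+\sqrt\tau\,d_{i\bmod J}.
\]
Mixtures of this form, with random vectors in place of the sparse $d_j$, are used
by \citet{yangma} to realize a given misalignment.

Incoherence is strict because $\tau/s<\mu^2r_2/n_1$, and all nonzero singular
values are still $1$. The Gram matrix of the $h_i$ is nonnegative, with row sums
at most
\[
N(1-\tau)+\tau\lceil N/J\rceil\le N(1-\tau/3).
\]
So $\lambda_{\max}(\frac1N\sum_ih_ih_i^T)\le1-\tau/3<1-\theta$. The remaining
local directions are supported on other coordinates and contribute eigenvalues at
most $2/3$. Thus the family is strict.

Now replace $g_1$ by $g_1-\xi\sqrt{1-\tau}\,u_1^0$, and $w$ by $w+\xi v$. Then
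\[
L_i'-L_i=-\xi\sqrt{1-\tau}\,u_1^0v^T+\xi h_iv^T
=\xi\sqrt\tau\,d_{i\bmod J}\,v^T\ne0 .
\]
Each column has at most $s\le\alpha n_1$ nonzero entries. Each source row has at
most $s':=s(n_2,r_1)\le3n_2/(\mu^2r_1)\le\beta n_2$. Each pooled row has at most
$\lceil N/J\rceil s'$. If $N\le J$, this is $s'\le\beta n_2\le\alpha Nn_2$. If
$N>J$, it is at most $2Ns'/J\le\alpha Nn_2$. So the support is admissible.

\paragraph{The condition $\Gamma\ge15$.}
If (a), (b), and (c) all fail, then $\alpha\mu^2r<4$, $\beta\mu^2r_2<3$, and
$\mu^2\min\{\beta r_1,\alpha r_2/\theta\}<8$. Hence $\Gamma<15$.

\paragraph{A single source.}
Assume $\beta\mu^2r_1\ge3$. Let $L$ be the base family, and obtain $L'$ by
replacing $g_1$ with $g_1+\xi e_1$. Put $S_1=\xi e_1v^T$, $S_i=0$ for $i>1$, and
$S'=0$. The support of $S$ consists of $s(n_2,r_1)\le\beta n_2\le\alpha Nn_2$
entries of one source row, so it is admissible. We have $L_1+S_1=L_1'$ and
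$L_1\ne L_1'$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:clip}
If every row of $V$ has norm at most $c$, then for every $U$ of the same size,
both $\nF{\clip_c(U)-U}$ and $\nF{\clip_c(U)-V}$ are at most $\nF{U-V}$.
\end{lemma}

\begin{proof}
The map $\clip_c$ is the Euclidean projection onto a closed convex set that
contains $V$. It returns the nearest point of this set, is nonexpansive, and
fixes $V$.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $U_i\in\R^{n_1\times d}$ and $V_i\in\R^{d\times n_2}$ for $i\le N$.
\begin{enumerate}
\item[(i)] If all rows of all $U_i$ have norm at most $c$, then
$\nsp{U_iV_i}\le c\sqrt{\alpha n_1}\,\nav{V_i}$.
\item[(ii)] If all columns of all $V_i$ have norm at most $c$, then
$\nsp{U_iV_i}\le c\sqrt{\beta n_2}\,\nav{U_i}$.
\item[(iii)] If, in (ii), $U_i=U$ for all $i$, then
$\nsp{UV_i}\le c\sqrt{\alpha n_2}\,\nF{U}$.
\end{enumerate}
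\end{lemma}

\begin{proof}
For admissible $\Omega$, Cauchy--Schwarz gives
\[
\frac1N\sum_{(i,k,j)\in\Omega}(U_iV_i)_{kj}^2
\le\frac1N\sum_{(i,k,j)\in\Omega}\lVert e_k^TU_i\rVert^2\,\lVert V_ie_j\rVert^2 .
\]
In this sum each pair $(i,j)$ occurs at most $\alpha n_1$ times, each pair
$(i,k)$ at most $\beta n_2$ times, and each $k$ at most $\alpha Nn_2$ times.
These three counts give (i), (ii), and (iii), respectively.
\end{proof}

\end{document}
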